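# Robust Shortest Paths with Sublinear Overhead in Nearly Planar and in Dense Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give algorithms for the robust shortest path problem on nearly planar and on dense digraphs whose running time is sublinear in the number of distinct deviations.

The input is a simple digraph on $n$ vertices with non-negative arc costs and deviations. A path is charged its cost plus its $\Gamma$ largest deviations. Let $k$ be the number of distinct deviations, counting 0. In the worst case, the known exact methods for general $\Gamma$ solve a number of nominal problems that is linear in $k$. For the approximation scheme of Hansknecht, Richter and Stiller this number is linear in $1/\epsilon$ and also depends on the range of the deviations.

If the digraph becomes planar after deleting a given set of $O(\sqrt n)$ arcs, we compute the exact robust distances from one source to all vertices in deterministic time $\tilde O(nk^{3/4})$, for any $\Gamma$. This lowers the worst-case bound from quadratic to $\tilde O(n^{7/4})$. For arbitrary simple digraphs we obtain expected time $O(n^2k^{1-\delta})$ with $\delta=1/52000$. This second bound uses recent results of Alman and Vassilevska Williams and is a gain only for very dense digraphs. In the two settings, a $(1+\epsilon)$-approximate path to one target is found in time $\tilde O(n\epsilon^{-3/4})$ and in expected time $O(n^2\log n+n^2\epsilon^{-(1-\delta)})$, respectively.

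**Keywords and phrases** Robust Optimization, Parametric Shortest Paths, Planar Graphs

## 1 Introduction

We show that, on two classes of networks, robust shortest paths can be found polynomially faster than by solving the nominal problems of the Bertsimas–Sim reduction one after another.

A route usually has to be chosen before its travel times are known. In the model of Bertsimas and Sim [3], each arc $a$ has a cost $c(a)$, and an adversary may raise the costs of up to $\Gamma$ arcs by their deviations $d(a)$. Let $\Theta$ consist of 0 and all deviations. We call its elements *thresholds*. An optimal robust path can be found by computing, for each threshold $\theta$, a shortest path with respect to

$$c_\theta(a):=c(a)+\max(d(a)-\theta,0).$$

A digraph with $n$ vertices and $m$ arcs can have $m+1$ thresholds. The resulting time bound is $O(n^4)$ in general and $O(n^2)$ in planar digraphs, where a nominal problem takes linear time [13].

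Hansknecht, Richter and Stiller [12] attack this overhead in two ways. Their Divide and Conquer method discards many thresholds on road networks, but comes with no better worst-case bound. Their approximation scheme [12, Theorem 2] rounds the deviations to powers of $1+\epsilon$. For $\epsilon\le1$ it solves $O(1+\epsilon^{-1}\log\hat d)$ nominal problems, where $\hat d$ is the ratio of the largest to the smallest positive deviation. (The bound is printed there as $O(\log(\hat d/(1+\epsilon)))$. The number of rounded values in its proof is $O(1+\log\hat d/\log(1+\epsilon))$.) They expect that exact solutions require roughly $|\Theta|$ nominal computations in general.

We keep all thresholds and make each of them cheaper than a nominal computation. The obstacle is that a step from one threshold to the next changes the cost of every arc with a larger deviation. Consecutive problems can therefore differ on almost the whole network.

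### 1.1 Our contribution

Call a digraph *nearly planar* if we are given $O(\sqrt n)$ arcs whose deletion makes it planar. This allows for bridges and tunnels: Eppstein and Goodrich [8] report that road networks typically have on the order of $\sqrt n$ crossings. All digraphs below are simple, and $\tilde O$ hides powers of $\log n$.

- In nearly planar digraphs we compute the exact robust distances from one source to all vertices in time $\tilde O(n|\Theta|^{3/4})\le\tilde O(n^{7/4})$. To our knowledge this is the first subquadratic bound for general $\Gamma$, even for one target in a planar digraph.
- In arbitrary digraphs we solve the same problem in expected time $O(n^2|\Theta|^{1-\delta})\le O(n^{4-2\delta})$, where $\delta=1/52000$. This beats repeated runs of Dijkstra's algorithm when $m$ grows faster than $n^2/|\Theta|^\delta$.
- In both settings we obtain approximation schemes whose running times are sublinear in $1/\epsilon$ and independent of $\hat d$. Removing $\hat d$ is a routine scaling step. The new feature is the exponent of $1/\epsilon$.

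Our algorithms work inside the shortest path computation. Unlike the scheme in [12], they do not apply to arbitrary binary problems. We claim no gain for sparse digraphs that are far from planar, and we report no experiments.

### 1.2 Organization of this paper

Section 2 states the main theorem and derives the approximation schemes from it. In Section 3 we compute distances in a small subgraph for all thresholds by Divide and Conquer. Section 4 shows how a search can cross a planar subgraph while reading few of these distances. Section 5 combines the two tools for nearly planar digraphs, and Section 6 treats dense digraphs. One implementation proof is deferred to Appendix A.

### 1.3 Related work

The $m+1$ nominal problems of [3] were reduced to $m-\Gamma+2$ in [2] and to $\lceil(m-\Gamma)/2\rceil+1$ by Lee and Kwon [16]. Büsing, Gersing and Koster [4] search the thresholds by branch and bound. None of these methods improves the worst-case orders given above.

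Karp and Orlin [14] and Young, Tarjan and Orlin [19] study shortest paths when a parameter is subtracted from the costs of a fixed set of arcs. Bounding the number of breakpoints through integer slopes is their idea. In our setting the set of arcs depends on the parameter. Recovering a concave function by recursive evaluation goes back to Eisner and Severance [7]. Bisection of the thresholds is used in [12]; we apply it with a separate stopping test at each vertex.

Our planar search follows Fakcharoenphol and Rao [9], who run Dijkstra's algorithm on the boundary distances of the pieces of a planar graph. Pieces with several holes are usually cut along a shortest path [10, 17]. Such a path would depend on $\theta$, so we argue instead with the connected cells of weighted Voronoi diagrams, as used by Cabello [5]. For $\Gamma=1$ and one target, the robust problem reduces to a sequence of arc insertions. In this special case the offline algorithm of [6] already gives time $\tilde O(n^{3/2})$ in planar digraphs.

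Our result for dense digraphs rests on two theorems of Alman and Vassilevska Williams [1]. Running Dijkstra's algorithm in rounds with short lists of nearest neighbours is an idea from parallel algorithms, see Spencer [18] and, more recently, [11].

## 2 The robust shortest path problem

Let $D=(V,A)$ have $n$ vertices and $m$ arcs, with no loops and no parallel arcs. We are given $c,d\colon A\to\mathbb Z_{\ge0}$, an integer $\Gamma\ge1$ and a source $s$. Arithmetic operations and comparisons take unit time. The robust cost of a path $P$ is

$$R(P):=c(P)+\max_{S\subseteq P,\ |S|\le\Gamma}d(S).$$

We write $\operatorname{dist}_\theta$ for distances with respect to $c_\theta$ and set

$$C_t(\theta):=\Gamma\theta+\operatorname{dist}_\theta(s,t).$$

▶ **Theorem 1** (Bertsimas and Sim [3]). *Every path satisfies $R(P)=\min_{\theta\in\Theta}(\Gamma\theta+c_\theta(P))$. Hence the least robust cost of an $(s,t)$-path is $\min_{\theta\in\Theta}C_t(\theta)$.*

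To *sweep* a nonempty set $T\subseteq\Theta$ is to compute, for every vertex $t$, the minimum of $C_t$ over $T$ and a threshold attaining it. Sweeping $\Theta$ yields all robust distances from $s$. One further nominal computation then yields an optimal path to any chosen target. Our main theorem is the following.

▶ **Theorem 2.** *Let $T\subseteq\Theta$ have $k\ge1$ elements.*

1. *Suppose we are given $\chi\le n$ arcs whose deletion makes $D$ planar. Then $T$ can be swept deterministically in time $\tilde O(nk^{3/4}+k\sqrt{n\chi})$. For $\chi=O(\sqrt n)$ this is $\tilde O(nk^{3/4})$.*
2. *For every $D$, a Las Vegas algorithm sweeps $T$ in expected time $O(n^2k^{1-\delta})$, where $\delta=1/52000$.*

The two parts are proved in Sections 5 and 6. They imply the approximation schemes.

▶ **Theorem 3.** *Let $0<\epsilon\le1$ and let $t$ be reachable from $s$. A $(1+\epsilon)$-approximate robust shortest $(s,t)$-path can be computed in time $\tilde O(n\epsilon^{-3/4})$ if $D$ is nearly planar, and in expected time $O(n^2\log n+n^2\epsilon^{-(1-\delta)})$ for every $D$.*

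**Proof.** Let $\theta^*\in\Theta$ minimize $C_t$ and put

$$L:=\min_{\theta\in\Theta}\max\bigl(\Gamma\theta,\operatorname{dist}_\theta(s,t)\bigr).$$

Then $L\le C_t(\theta^*)\le2L$. The first term of the maximum increases with $\theta$ and the second does not, so binary search finds $L$ with $O(\log n)$ nominal computations.

For $i=0,\dots,\lceil2/\epsilon\rceil$, put into $T$ the largest threshold not exceeding $i\epsilon L/\Gamma$. Since $\theta^*\le2L/\Gamma$, some $\theta\in T$ satisfies $\theta^*\le\theta\le\theta^*+\epsilon L/\Gamma$. For this threshold,

$$C_t(\theta)\le C_t(\theta^*)+\epsilon L\le(1+\epsilon)C_t(\theta^*).$$

We sweep $T$ and return a shortest path for the best threshold. By Theorem 1 its robust cost is at most $C_t(\theta)$. Theorem 2 with $k=O(1/\epsilon)$ gives the time bounds. ◀

## 3 Divide and Conquer

Let $H$ be a strongly connected digraph with $\rho\ge2$ arcs, equipped with costs and deviations. We compute its distances $\operatorname{dist}^H_\theta$ from one source for all $\theta\in T$, in time that depends only logarithmically on $k$. These distances need not be convex or concave in $\theta$, but subtracting one common function makes all of them concave. Define

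$$\sigma_H(\theta):=\sum_{a\in A(H)}\max(d(a)-\theta,0),\qquad \varphi_{uv}(\theta):=\operatorname{dist}^H_\theta(u,v)-\sigma_H(\theta).$$

Using prefix sums of the sorted deviations, we can evaluate $\sigma_H$ in time $O(\log\rho)$.

▶ **Lemma 4.** *Each $\varphi_{uv}$ is concave and piecewise linear with at most $\rho$ breakpoints.*

**Proof.** With $P$ ranging over the simple $(u,v)$-paths of $H$, we have

$$\varphi_{uv}(\theta)=\min_P\Bigl(c(P)+\sum_{a\in A(H)\setminus P}\min(\theta-d(a),0)\Bigr).$$

Each function in the minimum is concave with slopes in $\{0,\dots,\rho\}$. The same holds for the minimum, whose slope drops at every breakpoint. ◀

Let $T=\{\theta_1<\dots<\theta_k\}$ with $k\ge2$. We define a binary tree of *windows* with root $[\theta_1,\theta_k]$. A window $[\theta_i,\theta_j]$ with $j>i+1$ is split at its *median* $\theta_{\lfloor(i+j)/2\rfloor}$, which belongs to both children. The tree has $O(\log k)$ levels. Any two windows are nested or have disjoint interiors.

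A *segment* of a function $f$ is a window $I$ together with an affine function that equals $f$ on $T\cap I$. A *profile* of $f$ is a sorted list of segments whose windows cover the root and have disjoint interiors. A profile can be evaluated at any $\theta\in T$ by binary search.

Fix a source $u$. The *chord* of a vertex $v$ over $I$ is the affine function that agrees with $\varphi_{uv}$ at both ends of $I$. We run Dijkstra's algorithm for $\theta_1$ and $\theta_k$, and then call Algorithm 1 with the root window and $S=V(H)$.

**Algorithm 1:** Refine$(I,S)$.

1. If $I$ is a leaf, record the chord over $I$ as a segment of each $v\in S$, and return.
2. Let $\mu$ be the median of $I$. Compute $\varphi_{uv}(\mu)$ for all $v\in S$.
3. Let $S'$ contain those $v\in S$ for which this value differs from the chord at $\mu$.
4. Record the chord over $I$ as a segment of each $v\in S\setminus S'$.
5. If $S'\ne\emptyset$, call Refine with $S'$ on the left child of $I$ and then on the right child.

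▶ **Theorem 5.** *For a fixed $u$, Algorithm 1 computes profiles of all $\varphi_{uv}$ in total time $O(\rho^2\log\rho\log k)$. Each profile has $O(\rho\log k)$ segments.*

**Proof.** A leaf contains only two elements of $T$, so Step 1 records valid segments. A concave function that meets its chord at an interior point equals the chord on the whole window, so Step 4 does too. The windows recorded for each vertex cover the root from left to right.

In every call, the values at the ends of $I$ are known for all vertices of $S$. Each vertex outside $S$ was removed at an ancestor of $I$, so its most recently recorded segment covers $I$. Its distance from $u$ at $\mu$ is therefore known.

To carry out Step 2, give each $v\in S$ the least value of $\operatorname{dist}^H_\mu(u,w)+c_\mu(w,v)$ over the arcs $(w,v)$ with $w\notin S$, or $\infty$ if there is no such arc. If $u\in S$, give it the label 0. Then run Dijkstra's algorithm on the subgraph induced by $S$. This is correct because a shortest path to $v$ either stays in $S$ or has a last vertex outside $S$. The call takes time $O(\sum_{v\in S}\deg(v)\log\rho)$, excluding recursion.

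A vertex $v$ takes part in a call below the root only if $\varphi_{uv}$ has a breakpoint in the interior of the parent window. By Lemma 4 there are at most $\rho$ such windows per level. Thus $v$ takes part in $O(\rho\log k)$ calls, each of which records at most one segment for it. Summing over $v$ gives the time bound. ◀

We also need minima over several profiles.

▶ **Lemma 6.** *Given profiles of functions $f_1,f_2,\dots$ with $p\le n^{O(1)}$ segments in total, we can build in time $\tilde O(p)$ a structure that returns, for any $\theta\in T$, an index minimizing $f_i(\theta)$ in time $\tilde O(1)$.*

**Proof.** Group the segments by window and compute the lower envelope of the lines in each group. A query searches the envelopes of the $O(\log k)$ windows containing $\theta$. Every segment in these groups gives the correct value of its function at $\theta$, and every function has such a segment. ◀

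## 4 Searching across a planar piece

Now let $H$ be planar as well. A *block* of $H$ is a pair $(X,Y)$ of disjoint, cyclically ordered vertex sets with the following property. After adding a vertex $x^*$ adjacent to $X$ and a vertex $y^*$ adjacent to $Y$, the underlying undirected graph has a plane drawing in which the edges leave $x^*$ and $y^*$ in these cyclic orders.

We call the elements of $X$ *rows* and those of $Y$ *columns*. The empty set and the whole set count as cyclic intervals.

▶ **Lemma 7.** *Given the profiles of Theorem 5 for all $u\in X$, we can preprocess a block in time $\tilde O(|X|^2|Y|\rho)$ so that the following queries take time $\tilde O(1)$, for any $\theta\in T$, rows $u,w$ and nonempty cyclic interval $J\subseteq Y$:*

- *(Q1) Minimize $\operatorname{dist}^H_\theta(u,v)$ over $v\in J$.*
- *(Q2) Minimize $\operatorname{dist}^H_\theta(u,v)-\operatorname{dist}^H_\theta(w,v)$ over $v\in J$.*

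**Proof.** It suffices to minimize $\varphi_{uv}(\theta)$ and $\varphi_{uv}(\theta)-\varphi_{wv}(\theta)$. Merging two profiles, and keeping the smaller of any two nested windows, gives a profile of their difference with $\tilde O(\rho)$ segments.

Build a balanced binary tree over $Y$. For each node, and each row or ordered pair of rows, apply Lemma 6 to the columns below that node. Each column lies below $\tilde O(1)$ nodes, and $J$ is the union of the column sets of $\tilde O(1)$ nodes. ◀

Fix $\theta\in T$. During a search, rows $u$ are *activated* one at a time with labels $\ell(u)$. Once some row is active, the *value* of a vertex $z$ of $H$ is

$$\min_{u\text{ active}}\bigl(\ell(u)+\operatorname{dist}^H_\theta(u,z)\bigr).$$

The *owner* of $z$ is the earliest activated row that attains this minimum.

▶ **Lemma 8.** *If $X'$ is a cyclic interval of $X$, then the columns whose owner lies in $X'$ form a cyclic interval of $Y$.*

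**Proof.** Suppose $u$ owns $z$, and let $z'$ lie on a shortest $(u,z)$-path. A row that is preferred to $u$ at $z'$, by value or by the tie rule, would also be preferred at $z$. So $u$ owns the whole path. The set owned by $u$ is therefore empty, or it is connected and contains $u$.

We may assume $\emptyset\ne X'\ne X$. Split $x^*$ into a vertex $x'$ adjacent to $X'$ and a vertex $x''$ adjacent to $X\setminus X'$. The drawing stays plane because $X'$ is a cyclic interval. Let $V'$ consist of $x'$ and all vertices with an owner in $X'$. Let $V''$ consist of $x''$ and all other vertices of $H$. These two sets are connected and disjoint, and neither contains $y^*$.

If the claim fails, there are columns $v_1,v_2,v_3,v_4$ in cyclic order with $v_1,v_3\in V'$ and $v_2,v_4\in V''$. A simple path from $v_1$ to $v_3$ in $V'$ forms a cycle with $y^*$. This cycle separates $v_2$ from $v_4$ and avoids $V''$, contradicting the connectivity of $V''$. ◀

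Lemma 8 allows us to update whole intervals of columns at once. This gives a version of the Monge heap of [9] in which one preprocessing step serves all thresholds.

▶ **Theorem 9.** *After the preprocessing of Lemma 7, we can support the following operations for any fixed $\theta\in T$: activate a new row, report an unextracted column of least value, and extract the reported column. Suppose that no row is activated with a label below the value of a previously extracted column. Then $p$ operations take time $\tilde O(p+|X|+|Y|)$.*

**Proof.** See Appendix A. ◀

## 5 Divide and Conquer for nearly planar digraphs

We use the following decomposition.

▶ **Theorem 10** (Klein, Mozes and Sommer [15, Theorem 1 and Lemma 9]). *There is a constant $r_0\ge3$ with the following property. For a biconnected triangulated plane graph on $n$ vertices and $r_0\le r\le n$, one can compute in linear time $O(n/r)$ connected subgraphs, called pieces, that cover all edges. Each piece has at most $r$ vertices. Of these, $O(\sqrt r)$ are boundary vertices, meaning that they belong to another piece too. The boundary vertices of a piece lie on $O(1)$ of its faces, called holes.*

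**Proof of Theorem 2, part 1.** Since $\chi\le n$, we have $m=O(n)$ and $k=O(n)$. Put

$$r:=\bigl\lfloor\min\bigl(\sqrt k,\ n/(\chi+1)\bigr)\bigr\rfloor.$$

If $r<r_0$, then $k=O(1)$ or $n=O(\chi+1)$, and $k$ runs of Dijkstra's algorithm meet the bound. So assume $r\ge r_0$.

*Pieces.* Let $A_0$ be the given set of $\chi$ arcs. Extend the undirected graph underlying $D-A_0$ to a simple plane triangulation. Regard each edge as two opposite arcs. Those not in $A\setminus A_0$ receive deviation 0 and a cost exceeding $\sum_{a\in A}(c(a)+d(a))$. This changes no finite distance, and the vertices that were unreachable from $s$ are identified by one graph search. Apply Theorem 10. Each piece is strongly connected and has $O(r)$ arcs.

Call $s$ and the ends of the arcs in $A_0$ *terminals*. A piece is *crowded* if it contains more than $\sqrt r$ terminals that are not boundary vertices. All other pieces are *ordinary*. The *portals* of an ordinary piece are its boundary vertices and its terminals, so there are $O(\sqrt r)$ of them.

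*Blocks.* In an ordinary piece, assign each boundary vertex to one of its occurrences on a hole. This partitions the boundary vertices into $O(1)$ sequences $B_1,B_2,\dots$, each ordered along its hole. Place a new vertex in each hole and join it to the assigned occurrences. The drawing shows that $(B_i,B_j)$ is a block for $i\ne j$.

Next, halve each $B_i$ recursively. Two sibling intervals form a block in either order: delete the other edges at the new vertex and split that vertex in two. Every ordered pair of distinct boundary vertices of the piece now occurs as a row and a column of some block. Each vertex occurs in $O(\log r)$ blocks of the piece.

*Preprocessing.* In each ordinary piece, apply Theorem 5 to every portal and Lemma 7 to every block. Both steps take time $\tilde O(r^{5/2})$ per piece, for a total of

$$\tilde O(nr^{3/2}).\tag{1}$$

*The search graph.* Fix $\theta\in T$. The search graph consists of the boundary vertices, the terminals and the vertices of crowded pieces. It contains $A_0$ and all arcs of crowded pieces, with costs $c_\theta$. For each ordinary piece $H$ it also contains an arc of length $\operatorname{dist}^H_\theta(u,v)$ from each portal $u$ to each other portal $v$.

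Take a path between two search vertices and cut it at all search vertices. Each part is an arc of $A_0$, an arc of a crowded piece, or a path between portals within an ordinary piece. Conversely, every search arc represents a path. Hence the search graph preserves distances.

The arcs between boundary vertices of ordinary pieces are represented by the blocks. Call all other search arcs *explicit*. There are at most $(2\chi+1)/\sqrt r$ crowded pieces, and each non-boundary terminal of an ordinary piece contributes $O(\sqrt r)$ arcs. So there are $O((\chi+1)\sqrt r)$ explicit arcs. Each of their lengths is available in time $\tilde O(1)$.

*The search.* One priority queue holds the labels obtained over explicit arcs, initially the label 0 of $s$, and the column currently reported by each block. We repeatedly remove a least entry. If it came from a block, we extract the column from that block. If its vertex is unsettled, we settle it, relax its explicit arcs, and activate it in all blocks in which it is a row. We then renew the reports of the affected blocks.

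A vertex is settled no later than its first extraction, so the queue accounts for every arc from a settled to an unsettled vertex. The procedure is therefore Dijkstra's algorithm on the search graph. The removed keys never decrease because all lengths are non-negative, so Theorem 9 applies. The blocks have $\tilde O(n/\sqrt r)$ rows and columns in total. All $k$ searches thus take time

$$\tilde O\bigl(kn/\sqrt r+k(\chi+1)\sqrt r\bigr).\tag{2}$$

They yield $C_t(\theta)$ for every search vertex $t$ and every $\theta\in T$.

*The remaining targets.* Any other vertex $t$ lies in a single ordinary piece $H$. The last search vertex on an $(s,t)$-path is a portal of $H$, and the rest of the path stays in $H$. With

$$F_{H,u}(\theta):=\Gamma\theta+\operatorname{dist}_\theta(s,u)+\sigma_H(\theta)$$

we obtain $C_t(\theta)=\min_u(F_{H,u}(\theta)+\varphi_{ut}(\theta))$, where $u$ ranges over the portals of $H$.

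For each of the $O(n/\sqrt r)$ pairs $(H,u)$ and each window $I$, compute the lower convex hull of the points $(\theta,F_{H,u}(\theta))$ with $\theta\in T\cap I$. This takes time $\tilde O(k)$ per pair, which is within (2). For a segment of $\varphi_{ut}$ with window $I$ and function $\alpha_0+\alpha_1\theta$, one binary search on the hull finds

$$\min_{\theta\in T\cap I}\bigl(F_{H,u}(\theta)+\alpha_0+\alpha_1\theta\bigr)$$

and a minimizer. The least result over all portals and segments is the minimum of $C_t$ over $T$. Each segment is used once, so these searches are within (1).

*Total time.* By the choice of $r$, the sum of (1) and (2) is $\tilde O(nk^{3/4}+k\sqrt{n(\chi+1)})$. Finally, $k=O(n)$ implies $kn^{3/4}=O(nk^{3/4})$, which gives both stated bounds. ◀

▶ **Remark.** Nothing before the evaluation of $C_t$ depends on $\Gamma$. If a target $t$ is made a terminal, we obtain $\operatorname{dist}_\theta(s,t)$ for all $\theta\in T$. For $T=\Theta$, the lower hull of the points $(\theta,\operatorname{dist}_\theta(s,t))$ then gives the robust distance for any budget in time $O(\log n)$.

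## 6 Search pruning in dense digraphs

Dense digraphs need not have small separators. Here we run the searches for many consecutive thresholds side by side. Each search relaxes only a few arcs itself, and the others are relaxed for all searches together by matrix products.

▶ **Theorem 11** (Alman and Vassilevska Williams [1, Theorems 2 and 3]).

1. *A Las Vegas algorithm computes the $(\min,+)$-product of two real $K\times K$ matrices in expected time $O(K^{2.998})$.*
2. *Let $K\ge\beta^{18}$. A $K\times\beta$ matrix and a $\beta\times K$ matrix with entries in $\{0,1\}$ can be preprocessed in time $O(K^2/\beta^{0.063})$ so that any entry of their integer product is then available in time $O(\beta^{0.437})$.*

**Proof of Theorem 2, part 2.** Put

$$K:=\lfloor\sqrt k\rfloor,\quad g:=\lfloor K^{1/26000}\rfloor,\quad\beta:=g^{50},\quad q:=g^{51},\quad\tau:=\lceil n/q\rceil.$$

We have $K\le n$ because $k\le m+1\le n^2$. If $g=1$, then $k$ is bounded and Dijkstra's algorithm suffices. So assume $g\ge2$.

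*Batches.* Split $T$ into $\lceil k/K\rceil$ batches of at most $K$ consecutive thresholds. Consider a batch with extreme values $\theta_{\min}$ and $\theta_{\max}$. An arc is *low* if $d(a)\le\theta_{\min}$, *special* if $\theta_{\min}<d(a)<\theta_{\max}$, and *high* otherwise. Throughout the batch, low arcs cost $c(a)$ and high arcs cost $c(a)+d(a)-\theta$. Within each of these two types, the order by cost is thus independent of $\theta$.

For each vertex $u$ and each of the two types, split the outgoing arcs in this order into $g$ *classes* of at most $\lceil n/g\rceil$ arcs. Store the class of each arc in an $n\times n$ table. Also partition $V$ into $\lceil n/\beta\rceil$ *groups* of at most $\beta$ vertices.

*Rounds.* The searches of the batch proceed in $q$ rounds. In each round a search settles $\tau$ vertices, unless it runs out of finite labels. Let $U_\theta$ be its set of unsettled vertices at the start of the round. Each round begins with two steps shared by all searches.

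(a) We relax all low and high arcs that leave settled vertices. Form the $K\times n$ matrix of settled distances, with $\infty$ in all other positions. Take its $(\min,+)$-products with the matrix of $c$ on low arcs and with the matrix of $c+d$ on high arcs. In the second product, subtract $\theta$ from row $\theta$. This requires $O(n^2/K^2)$ applications of Theorem 11(1), with $\infty$ represented by a sufficiently large number.

(b) For each type, class index $i$ and group $Z$, we prepare to count the arcs of class $i$ from $u$ into $Z\cap U_\theta$. This count is the entry $(\theta,u)$ of a product of two 0-1 matrices. The first has entry $(\theta,v)$ equal to 1 if $v\in U_\theta$. The second has entry $(v,u)$ equal to 1 if $(u,v)$ has this type and class. In both, $v$ ranges over $Z$. We apply Theorem 11(2) to $K$ tails $u$ at a time, padding with zeros.

Each search then repeatedly settles an unsettled vertex $u$ of least label and relaxes its special arcs. For each of the other two types, it queries the counts of $u$ for all classes and groups. Let $i^*$ be the first class at which the cumulative count reaches $\tau$. The search relaxes all arcs into $U_\theta$ in the classes up to $i^*$. To find them, it scans class $i^*$ completely, and for earlier classes it scans only the groups with a positive count. There are fewer than $\tau$ such pairs of a class and a group. If $i^*$ does not exist, scanning these pairs finds all arcs of the type from $u$ into $U_\theta$.

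*Correctness.* Assume that all vertices settled so far have correct distances. The *full label* of an unsettled vertex is the label it would have if all arcs leaving settled vertices had been relaxed. Actual labels are never below full labels.

Consider an unrelaxed arc $(u,v)$ with $u$ settled and $v$ unsettled, just before a vertex is selected. The arc is not special, so by (a), $u$ was settled in the current round. Hence at least $\tau$ arcs from $u$ into $U_\theta$ have been relaxed, none of them costlier than $(u,v)$. Their heads are distinct, and fewer than $\tau$ vertices have been settled in this round. One of these heads is thus unsettled, and its label is at most $\operatorname{dist}_\theta(s,u)+c_\theta(u,v)$.

It follows that the least actual label equals the least full label. A vertex attaining the former also attains the latter, so Dijkstra's algorithm could have selected it with the same distance. By induction all distances are correct, and they determine the sweep.

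*Running time.* We use Fibonacci heaps, so a relaxation takes constant amortized time. Apart from special arcs, one batch has the following costs.

| Step | Time per batch |
|---|---|
| Forming the classes by linear-time selection | $O(gn^2)$ |
| Step (a), in expectation | $O(qn^2K^{0.998})$ |
| Step (b) | $O(qg\,Kn^2/\beta^{1.063})$ |
| Querying the counts | $O(g\,Kn^2/\beta^{0.563})$ |
| Scanning and relaxing arcs | $O(Kn(\tau\beta+n/g))$ |
| Other heap operations | $O(K(qn+n\log n))$ |

We have $K^{0.002}\ge g^{52}=qg$, $\beta^{1.063}\ge g^{53}$, $\beta^{0.563}\ge g^2$ and $\tau\beta=O(n/g)$. Together with $g^{26000}\le K\le n$, this shows that every entry is $O(Kn^2/g)$.

Each arc is special in at most one batch, so special arcs cost $O(Km)=O(kn^2/g)$ overall. The expected total is $O(kn^2/g)=O(n^2k^{1-1/52000})$. ◀

▶ **Remark.** We have not optimized $\delta$. Given its size and the constants in Theorem 11, this algorithm is of theoretical interest only. The algorithm of Section 5 does not use matrix multiplication.

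## 7 Conclusion

In nearly planar and in dense simple digraphs, the nominal problems of the Bertsimas–Sim reduction can be solved together polynomially faster than separately. In nearly planar digraphs the overhead over one nominal computation is $\tilde O(|\Theta|^{3/4})$ for exact solutions and $\tilde O(\epsilon^{-3/4})$ for approximate ones.

We do not know whether the exponent $3/4$ is optimal. Preprocessing a piece in time $\tilde O(r^2)$ instead of $\tilde O(r^{5/2})$ would lower it to $2/3$ for one target in a planar digraph. It also remains to be tested whether the profiles of Section 3 help in practice when combined with the pruning of [12].

## References

1. J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.
2. E. Álvarez-Miranda, I. Ljubić, and P. Toth. A note on the Bertsimas & Sim algorithm for robust combinatorial optimization problems. *4OR*, 11, 2013.
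3. D. Bertsimas and M. Sim. Robust discrete optimization and network flows. *Mathematical Programming*, 98:49–71, 2003.
4. C. Büsing, T. Gersing, and A. M. C. A. Koster. A branch and bound algorithm for robust binary optimization with budget uncertainty. *Mathematical Programming Computation*, 15, 2023.
5. S. Cabello. Subquadratic algorithms for the diameter and the sum of pairwise distances in planar graphs. *ACM Transactions on Algorithms*, 15(2), 2019.
6. D. Das, M. Probst Gutenberg, and C. Wulff-Nilsen. A near-optimal offline algorithm for dynamic all-pairs shortest paths in planar digraphs. In *SODA*, 2022. arXiv:2606.01809.
7. M. J. Eisner and D. G. Severance. Mathematical techniques for efficient record segmentation in large shared databases. *Journal of the ACM*, 23(4), 1976.
8. D. Eppstein and M. T. Goodrich. Studying (non-planar) road networks through an algorithmic lens. In *ACM GIS*, 2008.
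9. J. Fakcharoenphol and S. Rao. Planar graphs, negative weight edges, shortest paths, and near linear time. *Journal of Computer and System Sciences*, 72(5), 2006.
10. P. Gawrychowski and A. Karczmarz. Improved bounds for shortest paths in dense distance graphs. In *ICALP*, 2018. arXiv:1602.07013.
11. I. M. Hair, G. Z. Li, J. Li, and J. Zhang. Improved strongly polynomial work-span tradeoffs for directed single source shortest paths. arXiv:2607.19342, 2026.
12. C. Hansknecht, A. Richter, and S. Stiller. Fast robust shortest path computations. In *ATMOS*, pages 5:1–5:21, 2018.
13. M. R. Henzinger, P. Klein, S. Rao, and S. Subramanian. Faster shortest-path algorithms for planar graphs. *Journal of Computer and System Sciences*, 55(1), 1997.
14. R. M. Karp and J. B. Orlin. Parametric shortest path algorithms with an application to cyclic staffing. *Discrete Applied Mathematics*, 3(1), 1981.
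15. P. N. Klein, S. Mozes, and C. Sommer. Structured recursive separator decompositions for planar graphs in linear time. In *STOC*, 2013. Numbering as in arXiv:1208.2223.
16. T. Lee and C. Kwon. A short note on the robust combinatorial optimization problems with cardinality constrained uncertainty. *4OR*, 12, 2014.
17. S. Mozes and C. Wulff-Nilsen. Shortest paths in planar graphs with real lengths in $O(n\log^2n/\log\log n)$ time. In *ESA*, 2010. arXiv:0911.4963.
18. T. H. Spencer. Time-work tradeoffs for parallel algorithms. *Journal of the ACM*, 44(5), 1997.
19. N. E. Young, R. E. Tarjan, and J. B. Orlin. Faster parametric shortest path and minimum-balance algorithms. *Networks*, 21(2), 1991.

## A Proofs

**Proof of Theorem 9.** Number the columns consecutively along their cyclic order. The *cell* of a row is the set of columns it owns. By Lemma 8 it is a cyclic interval. A row is *live* if its cell is nonempty. We keep the live rows in a balanced search tree ordered as in $X$, each with the ends of its cell.

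A second search tree stores a partition of $Y$ into *runs*. A run is either one extracted column or a range of consecutively numbered, unextracted columns with a common owner. Runs of the second kind store their owner and are kept in a priority queue. The key of a run is its least column value, obtained from (Q1).

A report reads the minimum of this queue. An extraction splits one run into at most three. The first activation creates the single run $Y$.

Now suppose that a further row $u$ is activated, and let $W$ be its new cell. A column $v$ with previous owner $w$ belongs to $W$ exactly if

$$\operatorname{dist}^H_\theta(u,v)-\operatorname{dist}^H_\theta(w,v)<\ell(w)-\ell(u).\tag{3}$$

No extracted column belongs to $W$, because its value is at most $\ell(u)$.

*Finding one column of $W$.* Let $w$ be the nearest live row before $u$ in the cyclic order, and let $J$ be its previous cell. By (3), one query (Q2) decides whether $W$ meets $J$, and returns a common column if it does.

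Suppose it does not. The rows strictly between $w$ and $u$ own no columns. Lemma 8, applied to the rows from $w$ to $u$, shows that $J\cup W$ is a cyclic interval. So if $W$ is nonempty, it contains one of the at most two columns adjacent to $J$. We test those that are unextracted with (3), reading their owners from their runs. If none passes, then $W=\emptyset$ and nothing changes.

*Finding all of $W$.* From the column just found, we walk through the runs in both cyclic directions. Within a run with owner $w'$, query (Q2) for the pair $(w',u)$ decides whether all columns of a given subrange satisfy (3). Binary search therefore finds the first column of the run, in the walking direction, that lies outside $W$, or shows that there is none. We stop at such a column, at an extracted column, or after a full circle. Since $W$ is a cyclic interval, this determines it.

*Updating.* We split the runs at the ends of $W$, delete those inside $W$, and insert $W$ as at most two runs. Only the owners of visited runs lose columns. Their new cells are cyclic intervals by Lemma 8, and are computed from the ends of their old cells and of $W$. We remove the rows whose cells become empty and insert $u$.

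All but $O(1)$ of the runs visited by an activation are deleted, and each visit takes time $\tilde O(1)$. Every operation creates $O(1)$ runs. Charging the visit of each deleted run to its creation gives the stated bound. ◀
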